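# Distributional Reach-avoidance from Polytopes of Initial Distributions Is Undecidable, Even for Diagonalizable Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

A distributional reach-avoid property asks that the state distribution of a Markov model enter a target polytope and stay in a safe polytope until then. Akshay, Chatterjee, Meggendorfer and Žikelić (IJCAI 2024) asked how to verify such a property, with a checkable certificate, for some or for all initial distributions in a given polytope. They observed that these problems are Skolem-hard.

We prove that both problems are undecidable without any control. This holds for one fixed Markov chain with positive transition probabilities and *pairwise distinct eigenvalues*, where the target and the safe set each compare the probability of one state with its stationary value. Hence the universal problem, with a non-strict target, has no sound and complete system of checkable certificates. Earlier reductions of Hilbert's tenth problem to a single matrix obtain integers from Jordan blocks. We obtain them from the near-returns of two irrational rotations. The construction also shows that the existential problem is undecidable for a fixed continuous-time chain, and so for one linear differential equation with polyhedral constraints. Finally, for Markov decision processes whose policies observe the current distribution, we show that universal policy synthesis is $\Pi^1_1$-complete.

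## 1 Introduction

**Markov models as distribution transformers.** A Markov chain, or a Markov decision process (MDP) under a policy, moves a probability distribution along a deterministic trajectory. When the distribution describes a population, such as a robot swarm, the natural requirements concern this trajectory. The basic one is *reach-avoidance*: the trajectory should enter a target set $T$ and remain in a safe set $H$ until it does.

**Certification under uncertain initial distributions.** Akshay et al. [ACMŽ24] study three variants. The *unit* variant fixes the initial distribution. The *existential* and *universal* variants quantify over a polytope of initial distributions. They give a proof rule based on an invariant and a ranking function, and algorithms that search for affine instances of it. The completeness of the rule is set-theoretic, so it does not promise a certificate with a finite description. Three questions remain:

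1. *Verification.* Are the existential and universal problems decidable for a given memoryless policy, at least when the resulting chain is ergodic and diagonalizable?
2. *Certificates.* Is some class of checkable certificates, richer than the affine one, complete?
3. *Synthesis.* How hard is it to decide whether a policy exists that works from all initial distributions?

**Prior work and challenges.** The lower bound in [ACMŽ24] is Skolem-hardness, inherited from [AAOW15]. It does not settle these questions, since the Skolem problem is widely expected to be decidable.

Undecidability results for a single linear map are rare. The closest is due to Karimov, Kelmendi, Ouaknine and Worrell [KKOW22, KKOW24]: one cannot decide whether some orbit starting in a given algebraic set meets a hyperplane a given number of times. Their reduction writes a Diophantine equation into the initial set and generates integers with a Jordan block. They point out that it does not work for diagonalizable matrices, and that the same is true of a related result of Derksen and Masser [DM15].

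We have neither resource. Our three sets are convex polytopes, and the trajectory of a diagonalizable chain is a sum of exponentials with no polynomial term.

**Contributions.** Our results are as follows.

1. *Undecidable verification.* Existential and universal reach-avoidance are undecidable for a fixed positive Markov chain with distinct eigenvalues and fixed half-spaces $T$ and $H$. The initial polytope is the only input (Theorem 1).
2. *No complete certificates.* When non-strict targets are allowed, every sound certificate checker misses true instances of universal verification for this chain (Corollary 1).
3. *Continuous time.* Existential reach-avoidance is undecidable for a fixed continuous-time chain with distinct eigenvalues, a fixed half-space $T$ and a fixed polytope $H$ (Theorem 2).
4. *The exact degree of synthesis.* Universal synthesis of policies that observe the current distribution is $\Pi^1_1$-complete. Hardness holds for MDPs with a single decision, taken in the first step (Theorem 3). This result makes no claim about eigenvalues.

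Two ideas drive the proofs. First, the target can force the initial distribution to list the monomials of a point that is determined by the time of arrival. These points are dense, so waiting long enough amounts to guessing real numbers, on which the safe set can then run polynomial tests (Section 4). Second, if two near-returns of a suitable rotation of the 2-torus are almost collinear, then they are exactly collinear. If one of them is a best return, their ratio is an integer. Being a best return is a statement about all earlier times, which is what a safe set can check (Section 5).

**Related work.** Korthikanti et al. [KVAK10] prove undecidability for general temporal specifications of MDPs as distribution transformers, using the controller's choices. Distributional safety is studied in [AGV18, ACMŽ23], and certificates for $\omega$-regular properties in [ANŽ25]. For a single matrix, polytope-to-polytope reachability is decidable in dimension three [AOW17]. Prefix-independent properties of one orbit are decidable for all diagonalizable matrices [AKKOW21]. Decidable families of linear differential equations are given in [LPY01]. Recent negative results on polyhedral invariants [Mon26] and termination certificates [ZZG26] concern programs with branching or nondeterminism.

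We borrow several ingredients. The embedding of linear systems into ergodic chains is known [Vah23, Agh+24, Vah26]. Using a dense curve to replace many real unknowns by one goes back to Richardson [Ric68]. Hieronymi [Hie10] showed that the real field with two independent discrete multiplicative groups defines the integers. His result is similar in spirit to Section 5, but it allows arbitrary first-order formulas, whereas we have only one universal time variable.

## 2 Preliminaries

**Markov models.** Let $S$ be a finite set of states, $\Delta(S)$ its set of distributions, written as columns, and $\bar\mu$ the uniform distribution. A *Markov chain* is a column-stochastic matrix $M$, with trajectories $\mu_t=M^t\mu_0$. A *continuous-time chain* is a matrix $Q$ with nonnegative off-diagonal entries and zero column sums, with trajectories $\mu_t=e^{Qt}\mu_0$.

An *MDP* has finitely many actions in each state, each with a successor distribution. A *decision rule* picks a distribution over actions in each state and so defines a stochastic matrix. A *memoryless* policy always uses the same rule. A *distributional* policy is an arbitrary function from the current distribution to decision rules, as in the templates of [ACMŽ24, Section 6]. All input numbers are rational.

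**Classical results.** We use four theorems.

- *DPRM* [Mat93]. Every recursively enumerable (r.e.) set of tuples of natural numbers is, effectively, a projection of the set of natural roots of an integer polynomial.
- *Kronecker* [Cas57]. If $\omega_0,\dots,\omega_k$ are linearly independent over $\mathbb Q$, then $(\omega_lt)_l$ visits every nonempty open subset of $(\mathbb R/2\pi\mathbb Z)^{k+1}$ at arbitrarily large real $t$. If they are independent together with $2\pi$, it does so at arbitrarily large integers $t$.
- *Baker* [Bak75, Theorem 3.1]. For fixed logarithms of finitely many nonzero algebraic numbers there is a constant $C$ with the following property. Every nonzero linear combination of them, with integer coefficients of absolute value at most $L\ge2$, has absolute value at least $L^{-C}$.
- *Kleene* [Rog67]. Deciding whether a computable tree of finite sequences of natural numbers has no infinite branch is $\Pi^1_1$-complete.

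**Clocks.** We treat both kinds of time together, using the following data.

| | discrete time | continuous time |
|---|---|---|
| time domain $\mathbb T$ | $\mathbb N$ | $[0,\infty)$ |
| growth $\kappa(t)$ | $4^t$ | $e^t$ |
| frequencies $\omega_0,\omega_1,\dots$ | $\arg(\mathfrak p_l/\bar{\mathfrak p}_l)$ | square roots of distinct primes, with $\omega_1=\sqrt2$, $\omega_2=\sqrt3$ |
| scales $\nu_1,\nu_2$ | $1,\ 1$ | $\sqrt2,\ \sqrt3$ |
| grid step $\tau$ | $1$ | $2\pi$ |
| off-grid penalty $\sigma(t)$ | $0$ | $1-\cos t$ |

Here the $\mathfrak p_l$ are Gaussian primes whose norms are distinct primes congruent to $1$ modulo $4$. By unique factorization, the discrete frequencies and $2\pi$ are linearly independent over $\mathbb Q$. The continuous frequencies are also independent. Put
$$w_l(t)=\cos\omega_lt,\qquad c(t)=\big(\kappa(t),\ \cos\omega_1t,\ \nu_1\sin\omega_1t,\ \cos\omega_2t,\ \nu_2\sin\omega_2t\big).$$

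Let $\mathcal R$ be the $\mathbb Q$-algebra generated by $1/\kappa$, $\sigma$, the $w_l$ and the coordinates of $c$. In discrete time its elements are rational sequences and are linear combinations of sequences $\lambda^t$ with $\lambda\ne0$ algebraic. In continuous time they have rational derivatives at $0$, which is the purpose of the scales, and are linear combinations of functions $e^{\lambda t}$ with $\lambda$ algebraic. So any finitely many of them solve a common linear recurrence, or differential equation, whose characteristic polynomial $\chi$ is rational and *squarefree*. In discrete time we can take $\chi(0)\neq0$.

## 3 Distributional Reach-avoidance Problems

Let $\mathit{Init},T,H\subseteq\Delta(S)$ be given by finitely many affine inequalities. A trajectory satisfies *$(T,H)$-reach-avoidance* if there is a time $n$ with $\mu_n\in T$ and $\mu_t\in H$ for all $t<n$. We consider the decision versions of the problems of [ACMŽ24].

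> **Verification.** Given an MDP and a policy, does reach-avoidance hold from a given $\mu_0$ (unit), from some $\mu_0\in\mathit{Init}$ (existential), or from all $\mu_0\in\mathit{Init}$ (universal)?
>
> **Synthesis.** Given an MDP, is there a policy for which the answer is yes?

For a Markov chain the two problems coincide.

**Hardness.** Fix a $\Sigma^0_1$-complete set $E\subseteq\mathbb N$. For a state $s_i$, write
$$T_i=\{\mu:\mu(s_i)\ge1/|S|\},\qquad H_i=\{\mu:\mu(s_i)\le1/|S|\}.$$
Informally, our main theorem says that one cannot decide whether $s_2$ can attain its stationary probability before $s_1$ exceeds its own.

**Theorem 1.** *There are a doubly stochastic Markov chain $M$, with positive rational entries and pairwise distinct eigenvalues, and a computable sequence of closed polytopes $\mathit{Init}_N$, such that for every $N\in\mathbb N$:*

1. *existential $(T_2,H_1)$-reach-avoidance holds for $\mathit{Init}_N$ if and only if $N\in E$;*
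2. *universal $(T_1,H_2)$-reach-avoidance holds for $\mathit{Init}_N$ if and only if $N\notin E$.*

*So for this chain the existential problem is $\Sigma^0_1$-complete and the universal problem is $\Pi^0_1$-hard. Item 1 remains true if either or both of its inequalities are made strict.*

Unit synthesis is undecidable as a consequence: add a start state with one action for each vertex of $\mathit{Init}_N$, leading to that vertex. Of the six problems above, only unit verification is not covered.

**Certificates.** A *sound checker* is an algorithm that reads an instance and a finite string, and accepts only if the instance is true. The instances with an accepted string form an r.e. set. No set that differs finitely from $\mathbb N\setminus E$ is r.e., so Theorem 1 gives the following.

**Corollary 1.** *For every sound checker there are infinitely many $N$ such that $M$ satisfies universal $(T_1,H_2)$-reach-avoidance for $\mathit{Init}_N$, but the checker accepts no certificate of this.*

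In particular, the proof rule of [ACMŽ24] is incomplete with semialgebraic invariants and ranking functions of arbitrary size and degree. Indeed, for each template the existence of valid real coefficients is decidable by Tarski's theorem, so the template can serve as the string.

The non-strict target is essential here. If $\mathit{Init}$ is compact and $T$ is open, then the hitting times in a true universal instance are bounded, by compactness. Such a bound is a certificate that can be checked in linear arithmetic.

**Continuous time.** The same construction gives the next theorem.

**Theorem 2.** *There are a rational continuous-time chain with positive rates and pairwise distinct eigenvalues, a half-space $T$, a polytope $H$, and a computable sequence of polytopes $\mathit{Init}_N$, such that existential $(T,H)$-reach-avoidance holds for $\mathit{Init}_N$ if and only if $N\in E$.*

Thus reachability is undecidable for hybrid automata with one mode, no jumps, linear dynamics, and polyhedral initial, invariant and target sets. Theorems 1 and 2 follow from the next two sections. Their proofs are in Appendix D.

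## 4 From Test Systems to Markov Chains

We first introduce a language whose constraints may mention both the running time $t$ and the arrival time $n$.

**Definition 1 (Test system).** A *test system* with unknowns $y\in[-1,1]^m$, $m\ge0$, is a finite list of functions
$$f(n,t,y)=\sum_{i=1}^d b_{f,i}(t)\,z_i(n,y),\qquad b_{f,i}\in\mathcal R.$$
Each $z_i$ is a monomial in $1/\kappa(n)$ and the $w_l(n)$, possibly multiplied by one coordinate of $y$. We say that $y$ *passes at time $n$* if $f(n,t,y)\ge0$ for all $f$ and all $t\in\mathbb T$ with $t\le n$. It passes *strictly* if all these values are positive.

**Guessing by waiting.** We always include the test $w_0(n)-1/\kappa(n)\ge0$. When it holds, define the *guess* at time $n$ by
$$B=1/w_0(n),\qquad u_l=w_l(n)/w_0(n)\quad(1\le l\le k).$$
Then
$$1\le B\le\kappa(n),\qquad |u_l|\le B.\tag{1}$$
We may write tests as polynomials in $B$, $1/B$ and $u$, since multiplying by a power of $w_0(n)>0$ restores the required form. By Kronecker's theorem, the guess visits every nonempty open subset of $\{B>1,\ |u_l|<B\}$ at arbitrarily large times.

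**Example 1.** Suppose that time is discrete and that $t$ itself is allowed as a coefficient. For $0\le u\le n$, the test $(u-t)(u-t-1)+B^{-2}\ge0$ forces $u$ to be within $1/B$ of an integer. But $t\notin\mathcal R$, since it requires a Jordan block. Section 5 supplies a replacement.

**Step 1 – Removing the arrival time.** We store the values $z_i(n,y)$ in new unknowns $x_i$, with a tolerance $e$. Another unknown $\xi$ announces the arrival time. Let $Z=(y,x,e,\xi)$ range over the box
$$\mathcal B=[-1,1]^m\times[-1,1]^d\times[0,1]\times[0,\tfrac12].$$
Choose an integer $\Lambda$ such that
$$|z_i(n,y)-z_i(t,y)|\le\Lambda\big(1-\kappa(t)/\kappa(n)\big)\qquad\text{for all }t\le n.\tag{2}$$
In discrete time $\Lambda=3$ works, since $|z_i|\le1$. In continuous time $\Lambda$ exists because the $z_i$ are bounded and Lipschitz, and $1-\exp(-s)\ge\min(s,1)/2$.

Let $g_0(t,Z)=\xi$, and let $g_1,\dots,g_{\ell-1}$ list the functions
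$$\sum_i b_{f,i}(t)\,x_i-e\sum_i\big(1+b_{f,i}(t)^2\big)\qquad\text{for each test }f,\tag{3}$$
$$e\pm\big(x_i-z_i(t,y)\big)+\Lambda\big(1-\xi\kappa(t)\big)\qquad\text{for each }i\text{ and sign}.\tag{4}$$
Put $h(t,Z)=\xi\kappa(t)-1$. All these functions are affine in $Z$, with coefficients in $\mathcal R$. We say that $Z$ *survives to $n$* if $h(n,Z)\ge0$ and $g_r(t,Z)\ge0$ for all $r$ and all $t\le n$. It survives *strictly* if all these values are positive.

**Lemma 1.** *If $Z\in\mathcal B$ survives to $n$, then its component $y$ passes at time $n$. Conversely, if $y$ passes (strictly) at time $n$ and $\kappa(n)>2$, then $y$ extends to a point of $\mathcal B$ that survives (strictly) to $n$.*

**Step 2 – Embedding.** A small deviation from the uniform distribution can carry any linear system. We need the following form of this known fact [Vah23, Agh+24, Vah26].

**Lemma 2.** *Let $o_1(t,Z),\dots,o_k(t,Z)$ be affine in $Z$. Suppose that their coefficients have rational initial data and solve a linear recurrence, or differential equation, with rational characteristic polynomial $\chi$. From $\chi$ and $k$ alone one can compute a chain with positive transition probabilities, or rates, and stationary distribution $\bar\mu$. From the $o_i$ one can compute an affine map $v$ into the vectors of sum zero. For every $\delta>0$, the trajectory from $\bar\mu+\delta v(Z)$ satisfies*
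$$\operatorname{sign}\big(\mu_t(s_i)-1/|S|\big)=\operatorname{sign}o_i(t,Z).$$
*If $\chi$ is squarefree, and $\chi(0)\ne0$ in discrete time, then the chain has distinct eigenvalues.*

Both lemmas are proved in Appendix A.

**Step 3 – Interleaving.** In discrete time, one state can perform all the checks in turn. For $0\le r\le\ell$, define $o_1$ and $o_2$ at time $(\ell+1)t+r$ by
$$(o_1,o_2)=\begin{cases}\big(-g_r(t,Z),\ -1\big)&\text{if }r<\ell,\\ \big(-1,\ h(t,Z)\big)&\text{if }r=\ell.\end{cases}\tag{5}$$
If $\chi(X)$ annihilates the coefficients of the $g_r$ and $h$, as well as the constants, then $\chi(X^{\ell+1})$ annihilates those of $o_1$ and $o_2$. It is squarefree when $\chi$ is squarefree and $\chi(0)\ne0$. For the chain given by Lemma 2,
$$(T_2,H_1)\text{-reach-avoidance holds from }\bar\mu+\delta v(Z)\iff Z\text{ survives to some }n.\tag{6}$$

## 5 Arithmetic from Two Rotations

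We now construct a test system without unknowns that is passed at some time exactly when $N\in E$. By DPRM, fix an integer polynomial $P$ of total degree $D\ge1$ such that
$$N\in E\iff P(N,m_1,\dots,m_s)=0\text{ for some positive integers }m_i.$$

**Outline.** Each $m_i$ will be a ratio $j_i/q$ of two times at which a rotation of the 2-torus almost returns to the origin. We first record the Diophantine facts that we need. We then write polynomial conditions on the clock values at these times. Finally, we replace the clock values by guesses.

**Step 1 – Near-returns.** Let $\theta=\tau(\omega_1,\omega_2)$. For $j\in\mathbb N$, let $\varphi(j)\in(-\pi,\pi]^2$ be the residue of $j\theta$ modulo $2\pi$. Put
$$c_j=c(j\tau),\qquad\kappa_j=\kappa(j\tau),\qquad d_j=4-2\cos\varphi_1(j)-2\cos\varphi_2(j).$$
Thus $d_j$ is an affine function of $c_j$, we have $\kappa_{j+1}\ge4\kappa_j$, and
$$\tfrac4{\pi^2}\|\varphi(j)\|^2\le d_j\le\|\varphi(j)\|^2.\tag{7}$$

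**Lemma 3.** *There is a positive integer $C$ such that, whenever $L\ge2$ and $1\le q,j\le L$:*

1. *$|\varphi_1(j)|\ge L^{-C}$ and $d_j\ge L^{-C}$;*
2. *either $|\det(\varphi(q),\varphi(j))|\ge L^{-C}$ or $q\varphi(j)=j\varphi(q)$.*

**Step 2 – Constraint collection.** The angles are not polynomials in $c_j$, but small angles are well approximated by such polynomials. Put $G=3C^2D+1$. For $k=1,2$, take the Taylor polynomial at $0$ of order $4(G+D+1)$ of the function $a\mapsto\nu_k\arcsin(a/\nu_k)$. Its coefficients are rational, because arcsine is odd and $\nu_k^2\in\mathbb Q$. Let $\psi_k(j)$ be its value at the coordinate $\nu_k\sin\varphi_k(j)$ of $c_j$, and let $\psi=(\psi_1,\psi_2)$. Also put
$$\tilde P(N;x_0,\dots,x_s)=x_0^D\,P(N,x_1/x_0,\dots,x_s/x_0).$$

To express that there is no close return before time $L$, we use the following condition on a running index $t\in\mathbb N$:
$$\mathrm{Sep}(L,\rho):\qquad(\kappa_t-2)\big(\kappa_L(d_t-\rho)+\rho\kappa_t\big)\ge0.$$
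The first factor exempts $t=0$, and the term $\rho\kappa_t$ exempts $t\ge L$.

Our unknown indices are $q,L,j_1,\dots,j_s$. Write $\varepsilon=d_q$, and let $\varepsilon_0$ be a small positive rational constant, independent of $N$. For $1\le i\le s$ we impose:

- $\Phi_1$: $\ 2\le\kappa_q\le\kappa_L/2$ and $2\le\kappa_{j_i}\le\kappa_L/2$.
- $\Phi_2$: $\ (N+1)\varepsilon\le\varepsilon_0$ and $d_{j_i}^2\le\varepsilon$.
- $\Phi_3$: $\ \mathrm{Sep}(q,\varepsilon)$ and $\mathrm{Sep}(L,\varepsilon^{2C})$.
- $\Phi_4$: $\ -\varepsilon^G\le\det(\psi(q),\psi(j_i))\le\varepsilon^G$.
- $\Phi_5$: $\ -\varepsilon^G\le\tilde P\big(N;\psi_1(q),\psi_1(j_1),\dots,\psi_1(j_s)\big)\le\varepsilon^G$.

These are finitely many inequalities $F_r(N;c_q,c_L,c_{j_1},\dots,c_{j_s};c_t)\ge0$, for fixed rational polynomials $F_r$.

Intuitively, the second half of $\Phi_3$ bounds all indices by a power of $1/\varepsilon$. At that scale Lemma 3 turns the approximate collinearity in $\Phi_4$ into exact collinearity. The first half of $\Phi_3$ then forces $q$ to divide each $j_i$, and $\Phi_5$ says that the quotients solve the equation.

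**Lemma 4.** *For a sufficiently small choice of $\varepsilon_0$, the following hold for every $N\in\mathbb N$.*

Soundness: *If some indices satisfy $\Phi_1,\dots,\Phi_5$ for all integers $0\le t\le L$, then $N\in E$.*

Completeness: *If $N\in E$, then some indices satisfy all these inequalities strictly for all $t\in\mathbb N$.*

Lemmas 3 and 4 are proved in Appendix B.

**Step 3 – Guessing the clock values.** Split the guess $u$ into blocks $X_1,\dots,X_{s+2}\in\mathbb R^5$, meant to approximate $c_q,c_L,c_{j_1},\dots,c_{j_s}$. Let $K_i$ be the first coordinate of $X_i$. Let $D'$ bound the total degrees of the $F_r$, put $\eta=B^{-D'-3}$, and let $B_0$ be a large integer constant. Besides the standing test $w_0(n)\ge1/\kappa(n)$, the system $\Psi_N$ has the following tests, for all $i$ and $r$:
$$B\ge B_0+N,\qquad 2\le K_i\le B/4,\tag{8}$$
$$\eta^2+16\big(\kappa(t)-K_i\big)^2-\|X_i-c(t)\|^2-\sigma(t)\ge0,\tag{9}$$
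$$\eta^2+\big(K_i-\kappa(t)\big)\big(K_i-4\kappa(t)\big)\ge0\qquad\text{(discrete time only)},\tag{10}$$
$$F_r\big(N;X_1,\dots,X_{s+2};c(t)\big)-1/B+B\sigma(t)\ge0.\tag{11}$$
Tests (9) and (10) force each $X_i$ close to a clock value on the grid. Test (11) checks the constraints at grid times, with a margin that absorbs the error. The next lemma is proved in Appendix C.

**Lemma 5.** *For a sufficiently large choice of $B_0$, the following hold for every $N\in\mathbb N$. If $\Psi_N$ is passed at some time, then $N\in E$. If $N\in E$, then $\Psi_N$ is passed strictly at arbitrarily large times.*

## 6 Extension to General Policies

In universal synthesis, the controller can choose the unknowns of a test system after seeing the initial distribution. We use this to make the winning set along a line segment equal to any prescribed r.e. union of closed rational intervals. Deciding whether such a union covers the segment is as hard as deciding whether a computable tree has no infinite branch. The details are in Appendix E.

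**Theorem 3.** *Universal synthesis of distributional policies is $\Pi^1_1$-complete. Hardness holds when $\mathit{Init}$ is a closed line segment, $T$ and $H$ are each given by one non-strict bound on one state, and only one state has several actions. That state is occupied only at time $0$.*

A $\Pi^1_1$-complete set is not $\Sigma^1_1$. So universal synthesis has no sound and complete certificate system, even if certificates are infinite bit sequences and validity is an arbitrary arithmetical condition.

## 7 Conclusion

Allowing a polytope of initial distributions makes reach-avoidance undecidable for an ergodic chain with distinct eigenvalues. For the universal problem with non-strict targets, no enlargement of the certificate templates can restore completeness while keeping certificates checkable.

Our chains are large, their eigenvalues satisfy multiplicative relations, and the thresholds lie exactly at the stationary distribution. We make no claim for small or perturbed chains. The construction also needs non-real eigenvalues, so it leaves open the case of reversible chains. It does not address unit verification or the universal problem in continuous time.

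# Appendix

## A Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Suppose that $Z$ survives to $n$. Since $\xi\kappa(n)\ge1$, the functions (4) at $t=n$ give $|x_i-z_i(n,y)|\le e$. As $|b|\le1+b^2$, each $f(n,t,y)$ is at least the corresponding expression (3). So $y$ passes at time $n$.

Conversely, suppose that $y$ passes at time $n$ and $\kappa(n)>2$. Put $x_i=z_i(n,y)$, $e=0$ and $\xi=1/\kappa(n)$. Then (3) equals $f(n,t,y)$, the functions (4) are nonnegative for $t\le n$ by (2), and $h(n,Z)=0$. So $Z$ survives to $n$.

If $y$ passes strictly, first increase $e$ slightly. By compactness of $\mathbb T\cap[0,n]$, all $g_r$ are then positive on this set. Now increase $\xi$ by a sufficiently small amount. They remain positive, $\xi$ remains below $1/2$, and $h(n,Z)>0$. ∎

*Proof of Lemma 2.* Let $A_0$ be the companion matrix of $\chi$, and let $\beta$ be a positive integer. Let $A$ be block diagonal with $k$ blocks. Its $i$-th block is $\beta^iA_0$ in discrete time and $A_0+i\beta I$ in continuous time. Let $v_0(Z)$ hold the initial data of $o_i(\cdot,Z)$ in block $i$. Along the trajectory of $A$ from $v_0(Z)$, the first coordinate of block $i$ is a positive multiple of $o_i(t,Z)$. Reorder the coordinates so that it becomes coordinate $i$. Under the last hypothesis of the lemma, a large $\beta$ makes all eigenvalues of $A$ distinct.

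Let $a$ be the dimension of $A$, and take $|S|=a+1$. Define
$$Jx=\Big(x,\,-\sum_ix_i\Big),\qquad \Pi\mu=\Big(\mu_i-\tfrac1{a+1}\sum_j\mu_j\Big)_{i\le a},\qquad U=\bar\mu\mathbf 1^\top.$$
Then $\Pi J=I$, $\Pi\bar\mu=0$ and $\mathbf 1^\top J=0$. Put $v=Jv_0$.

In discrete time, let $M=U+\alpha JA\Pi$ for a small rational $\alpha>0$. This matrix is positive and doubly stochastic, and
$$M^t(\bar\mu+\delta Jx)=\bar\mu+\delta\alpha^tJA^tx.$$
Its eigenvalues are $1$ and those of $\alpha A$.

In continuous time, let $Q=\alpha(U-I)+JA\Pi$ for a large rational $\alpha$. Its off-diagonal entries are positive, its columns sum to zero, and
$$e^{Qt}(\bar\mu+\delta Jx)=\bar\mu+\delta e^{-\alpha t}Je^{At}x.$$
Its eigenvalues are $0$ and those of $A-\alpha I$.

In both cases the signs are as claimed. Taking $\alpha$ small enough, respectively large enough, keeps the additional eigenvalue distinct from the others. ∎

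## B Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* There is a constant $C_0$ such that
$$|2\pi b_0+b_1\theta_1+b_2\theta_2|\ge(2\|b\|_\infty)^{-C_0}\qquad\text{for all }b\in\mathbb Z^3\setminus\{0\}.\tag{12}$$
In discrete time this is Baker's theorem, since $2\pi\mathrm i$, $\mathrm i\theta_1$ and $\mathrm i\theta_2$ are linearly independent logarithms of algebraic numbers. In continuous time the left side is $2\pi|b_0+b_1\sqrt2+b_2\sqrt3|$. The algebraic integer inside is nonzero, so its norm has absolute value at least $1$. Its three other conjugates have absolute value at most $5\|b\|_\infty$, which gives (12).

Write $\varphi(j)=j\theta-2\pi a(j)$, where $a(j)\in\mathbb Z^2$ has size $O(j)$. Item 1 follows from (12) and (7). For item 2, expand
$$\det(\varphi(q),\varphi(j))=2\pi\Big[\det\big(\theta,\ j\,a(q)-q\,a(j)\big)+2\pi\det\big(a(q),a(j)\big)\Big].$$
If $j\,a(q)=q\,a(j)$, then $j\varphi(q)=q\varphi(j)$. Otherwise the bracket has the form (12), with $b\ne0$ of size $O(L^2)$. Since $L\ge2$, all constants can be absorbed into the exponent $C$. ∎

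*Proof of Lemma 4.* Implied constants do not depend on $N$ unless stated otherwise. We take $\varepsilon_0\le1/68$. Note that $\Phi_1$, in its strict or non-strict form, says exactly that $1\le q,j_i<L$. It therefore implies $\varepsilon>0$.

*The separation condition.* Let $L\ge1$ and $0<\rho\le1$. We use two facts.

(a) If $d_t\ge\rho$ for $1\le t<L$, then $\mathrm{Sep}(L,\rho)$ holds strictly for all $t\in\mathbb N$. Indeed, at $t=0$ both factors are negative, and for $1\le t<L$ both are positive. For $t\ge L$ the second factor is $\kappa_Ld_t+\rho(\kappa_t-\kappa_L)>0$.

(b) If $\mathrm{Sep}(L,\rho)$ holds for $1\le t<L$, then $d_t\ge3\rho/4$ for these $t$, and $L\le68/\rho$. The first claim follows from $\kappa_t/\kappa_L\le1/4$. By (7), the points $t\theta$ with $0\le t<L$ then have pairwise distance at least $\sqrt{3\rho}/2$ in the torus $(\mathbb R/2\pi\mathbb Z)^2$. The open discs of radius $\sqrt{3\rho}/4$ around them are disjoint. Hence $L\cdot3\pi\rho/16\le4\pi^2$, which gives the second claim.

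*The approximation error.* Assume $\Phi_1$ and $\Phi_2$, and let $j\in\{q,j_1,\dots,j_s\}$. By (7), $\|\varphi(j)\|^4=O(\varepsilon)$. For small $\varepsilon_0$, Taylor's theorem gives
$$\psi_k(j)=\nu_k\varphi_k(j)+O(\varepsilon^{G+D+1}).$$
Since $N\le1/\varepsilon$, the coefficients of $\tilde P(N;\cdot)$ are $O(\varepsilon^{-D})$. So the middle terms of $\Phi_4$ and $\Phi_5$ differ by $O(\varepsilon^{G+1})$ from
$$\nu_1\nu_2\det(\varphi(q),\varphi(j_i))\qquad\text{and}\qquad\nu_1^D\,\tilde P\big(N;\varphi_1(q),\varphi_1(j_1),\dots,\varphi_1(j_s)\big),\tag{13}$$
respectively. Fix $\varepsilon_0$ so that these differences are smaller than $\varepsilon^G$.

*Soundness.* By (b) and $\Phi_3$, we have $L\le68\,\varepsilon^{-2C}\le\varepsilon^{-3C}$. Therefore
$$2\varepsilon^G<\varepsilon^{3C^2D}\le L^{-CD}\le L^{-C}.\tag{14}$$
The quantities (13) have absolute value below $2\varepsilon^G$, and $\nu_1,\nu_2\ge1$. By (14) and Lemma 3(2), $\varphi(j_i)=(j_i/q)\varphi(q)$.

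Write $q'=\gcd(q,j_i)=aq+bj_i$ with $a,b\in\mathbb Z$. The vector
$$a\varphi(q)+b\varphi(j_i)=(q'/q)\,\varphi(q)$$
is congruent to $q'\theta$ and lies in $(-\pi,\pi]^2$. So it equals $\varphi(q')$. If $q'<q$, then $q'\le q/2$, and (7) gives
$$d_{q'}\le\tfrac14\|\varphi(q)\|^2\le\tfrac{\pi^2}{16}\,\varepsilon<\tfrac34\,\varepsilon.$$
This contradicts $\mathrm{Sep}(q,\varepsilon)$, by (b). Hence each $m_i=j_i/q$ is a positive integer.

The second quantity in (13) now equals $(\nu_1\varphi_1(q))^DP(N,m)$. By Lemma 3(1) and (14), $|P(N,m)|<1$. So $P(N,m)=0$ and $N\in E$.

*Completeness.* Fix $N$ and positive integers $m_i$ with $P(N,m)=0$. The numbers $d_j$ with $j\ge1$ are positive and have infimum $0$. So there are infinitely many $q$ such that $d_t>d_q$ for $1\le t<q$, and $\varepsilon=d_q$ tends to $0$ along them. Take such a $q$, large in terms of $N$ and $m$, and put
$$j_i=m_iq,\qquad L=(1+\max_im_i)\,q.$$
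Then $\Phi_1$ holds strictly. By (a), $\mathrm{Sep}(q,\varepsilon)$ holds strictly, and by (b), $q\le68/\varepsilon$. Thus $L\le\varepsilon^{-2}$ for large $q$. Lemma 3(1) gives $d_t\ge\varepsilon^{2C}$ for $1\le t\le L$, so $\mathrm{Sep}(L,\varepsilon^{2C})$ also holds strictly.

For large $q$ we have $\varphi(j_i)=m_i\varphi(q)$. Hence $d_{j_i}\le\frac{\pi^2}4m_i^2\varepsilon$, and $\Phi_2$ holds strictly. Both quantities in (13) vanish, so $\Phi_4$ and $\Phi_5$ hold strictly as well. ∎

## C Proof of Lemma 5

*Soundness.* Suppose that $\Psi_N$ is passed at time $n$. We claim that for each block $X_i$ there is $j\in\mathbb N$ with
$$\kappa_j\le B\qquad\text{and}\qquad\|X_i-c_j\|=O(B\eta).\tag{15}$$
By (1), the tests hold at every time $t$ with $\kappa(t)\le B$.

In discrete time, choose $t$ with $4^t\le K_i<4^{t+1}$. By (8), $4^{t+1}\le B$. Test (10) gives $(K_i-4^t)(4^{t+1}-K_i)\le\eta^2$. So $(K_i-4^j)^2\le\eta^2$ for some $j\in\{t,t+1\}$. Test (9) at time $j$ then gives $\|X_i-c_j\|^2\le17\eta^2$.

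In continuous time, apply (9) at $t=\log K_i$. It gives $\|X_i-c(t)\|\le\eta$ and $1-\cos t\le\eta^2$. So $|t-2\pi j|\le3\eta$ for some $j\in\mathbb N$. For large $B_0$ we have $\kappa_j\le K_i\exp(3\eta)\le B$. The derivative of $c$ is $O(B)$ between $t$ and $2\pi j$, which proves (15).

Call the resulting indices $q,L,j_1,\dots,j_s$. For each integer $0\le t\le L$, test (11) applies at time $t\tau$, where $\sigma$ vanishes. Thus $F_r(N;X;c_t)\ge1/B$. All arguments have absolute value at most $B$. Replacing the blocks $X_i$ by the clock values in (15) therefore changes $F_r$ by
$$O(B^{D'}\cdot B\eta)=O(B^{-2}).$$
The constant does not depend on $N$, so this is less than $1/B$ for large $B_0$. The indices satisfy $\Phi_1,\dots,\Phi_5$ for all $t\le L$, and Lemma 4 gives $N\in E$.

*Completeness.* Let $N\in E$. Take indices as in Lemma 4, and let the $X_i$ be their exact clock values. We first show that, for large $B$, tests (8)–(11) hold strictly at every $t\in\mathbb T$.

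This is clear for (8). In (10) the product is nonnegative, since $K_i$ is a power of $4$.

For (9), write $X_i=c(t_0)$ and $\Delta=\kappa(t)-\kappa(t_0)$. At $t=t_0$ the value is $\eta^2$. In discrete time, $t\ne t_0$ implies $|\Delta|\ge3$, while $\|X_i-c(t)\|^2\le\Delta^2+8$. In continuous time, $|t-t_0|\le|\Delta|$. The four trigonometric coordinates have squared speed at most $13$, and $\sigma(t)\le(t-t_0)^2/2$. So $\|X_i-c(t)\|^2+\sigma(t)\le15\Delta^2$. In both cases (9) is strict.

For (11), each $F_r(N;X;c(t))$ is either a positive constant or comes from a condition $\mathrm{Sep}(\cdot,\rho)$. In the latter case it equals $\rho\kappa(t)^2+O(\kappa(t))$, so it tends to infinity, and it is positive at every grid time. Hence there is $\gamma>0$ such that the set of times where $F_r\le\gamma$ is compact and contains no grid time. On this set $F_r$ is bounded and $\sigma$ is bounded away from $0$. In discrete time the set is empty. So (11) is strict for all $t$ once $B$ is large.

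Fix such a $B$, larger than $1$ and than the absolute values of all coordinates of $X$. The tests remain strict, *for all $t$ simultaneously*, in a neighbourhood of $(B,X)$. For tests that do not contain $\kappa(t)$, this follows from continuity and $\sigma\ge0$. Every other test has the form $a\kappa(t)^2+O(\kappa(t))$ with $a>0$, locally uniformly in $(B,X)$. This handles all large $t$, and compactness handles the rest.

By Kronecker's theorem, the guess lies in this neighbourhood at arbitrarily large times $n$. For large such $n$, the standing test $w_0(n)\ge1/\kappa(n)$ is strict too. ∎

## D Proofs of Theorems 1 and 2

Apply Step 1 of Section 4 to $\Psi_N$, treating $N$ as an indeterminate. The box $\mathcal B$ and the number $\ell$ do not depend on $N$. The coefficients of the $g_r$ and $h$ are polynomials in $N$ over $\mathcal R$, so one squarefree polynomial $\chi$ works for all $N$. By Lemmas 1 and 5:

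- if $N\in E$, then some $Z\in\mathcal B$ survives strictly to some time;
- if $N\notin E$, then no $Z\in\mathcal B$ survives to any time.

In each application of Lemma 2 below, the chain is independent of $N$ and has distinct eigenvalues. Only the affine map $v=v_N$ depends on $N$. We put
$$\mathit{Init}_N=\bar\mu+\delta_Nv_N(\mathcal B),$$
where the rational $\delta_N>0$ is small enough that this set lies in $\Delta(S)$. Its defining inequalities are computable by Fourier–Motzkin elimination.

*Proof of Theorem 1.* Apply Lemma 2 to the sequences (5). Item 1 follows from (6). Strict survival gives reach-avoidance with strict inequalities, so item 1 holds for every choice of strictness. The existential problem is r.e., because for each arrival time it is a finite system of linear inequalities.

For item 2, first let $N\in E$, and let $Z$ survive strictly to $n$. Put $p=(\ell+1)n+\ell$. Then $o_1<0$ at all times up to and including $p$, and $o_2(p)>0$. The trajectory leaves $H_2$ before it has visited $T_1$, so the universal property fails.

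Now let $N\notin E$, and take any $Z\in\mathcal B$. Since $Z$ does not survive, every time with $o_2\ge0$ is preceded by a time with $o_1>0$. Moreover, some time has $o_1\ge0$. If $\xi=0$, this is time $0$, because $g_0=\xi$. If $\xi>0$, then $h$ eventually becomes nonnegative and the preceding observation applies. Up to and including the first time with $o_1\ge0$, we therefore have $o_2<0$. So the trajectory stays in $H_2$ and reaches $T_1$. ∎

*Proof of Theorem 2.* Apply Lemma 2 in continuous time to $-g_0,\dots,-g_{\ell-1},h$. Take $H=H_1\cap\dots\cap H_\ell$ and $T=T_{\ell+1}$. Survival implies reach-avoidance. Conversely, suppose that reach-avoidance holds with arrival time $n$. Since $\xi\le1/2$, we have $n>0$. The inequalities $g_r\ge0$ hold on $[0,n)$, and by continuity also at $n$. So $Z$ survives to $n$. ∎

## E Proof of Theorem 3

*Upper bound.* Put $W_0=T$. Let $W_{i+1}$ consist of the distributions in $H$ that some decision rule maps into $W_i$. One step is linear in the joint state–action probabilities, so the $W_i$ are computable semilinear sets. Every winning initial distribution lies in some $W_i$.

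Conversely, consider the policy that moves into $W_i$ from each distribution whose least index is $i+1$. It wins from all of $\bigcup_iW_i$. So the instance is positive exactly when
$$\forall\mu\in\mathit{Init}\ \ \exists i\in\mathbb N:\ \mu\in W_i,$$
which is a $\Pi^1_1$ condition.

*From trees to interval covers.* We use the classical coding of sequences by nested intervals. Assign the open interval $(0,1)$ to the empty sequence. If a sequence $\alpha$ has interval $I_\alpha=(a,a+b)$, put
$$I_{\alpha k}=\big(a+2^{-k-2}b,\ a+2^{-k-1}b\big)\qquad(k\in\mathbb N).$$
Given a computable tree, let $\mathcal I$ contain the closed intervals $\{a\}$ and $[a+b/2,a+b]$ for every sequence $\alpha$. Let it also contain the closure of $I_\alpha$ for every $\alpha$ outside the tree. This family is r.e., uniformly in the tree. We claim that it covers $[0,1]$ exactly when the tree has no infinite branch.

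An uncovered point lies in $(0,1)$. If it lies in $I_\alpha$, then $\alpha$ is in the tree, and the point lies in $(a,a+b/2)$. It is not the left endpoint of any $I_{\alpha k}$, so it lies inside one of them. Repeating this gives an infinite branch.

Conversely, the closure of $I_{\alpha k}$ lies in $I_\alpha$, so the intervals along an infinite branch have a common point. If $\alpha$ is on the branch, this point avoids the two intervals contributed by $\alpha$. If $\alpha$ is off the branch, the closure of $I_\alpha$ is disjoint from the branch's open interval at the first level where they differ. So the point is uncovered.

*From interval covers to tests.* By DPRM, compute a polynomial $P$ such that $(m_1,m_2,m_3)$ extends to a root $m\in\mathbb N^s$ exactly when $m_3\ge1$ and $[m_1/m_3,m_2/m_3]\in\mathcal I$.

We work in discrete time and allow coefficients $b_{f,i}$ in $\mathcal R[t]$. These are still rational linear recurrence sequences. All of Section 4 remains valid and effective, except that the eigenvalues need not be distinct.

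The guess is $(B,u_1,\dots,u_s)$. Besides the standing test, impose
$$t+1\ge B\kappa(t)/\kappa(n),\qquad 0\le u_i\le B-1,\qquad(u_i-t)^2\ge\tfrac1{16}.\tag{16}$$
At $t=n$ the first test gives $B\le n+1$. So $m_i=\lfloor u_i\rfloor$ satisfies $0\le m_i<u_i<m_i+1\le n$.

The unknowns are a distinguished coordinate $y_0$ and further coordinates $y_l$. Call the quantities $By_l$ *registers*. Given a register or constant $\lambda$, introduce registers $X,Y$, put
$$p(a)=\lambda a^2-(2X+\lambda)a+Y,$$
and impose
$$p(t)\ge0,\qquad p(u_i)\le\lambda(u_i-t)(u_i-t-1).\tag{17}$$
These tests are affine in the unknowns, and they force $X=\lambda m_i$. Indeed, the affine function
$$a\mapsto p(a)-\lambda(a-m_i)(a-m_i-1)$$
is nonnegative at $m_i$ and $m_i+1$. By the second test at $t=m_i$, it is nonpositive at the interior point $u_i$. So it vanishes identically. Conversely, if $\lambda\ge0$, then $X=\lambda m_i$ and $Y=\lambda m_i(m_i+1)$ satisfy (17) for every $t\in\mathbb N$.

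Starting from the constant $1$, repeated use of (17) computes all monomials of $P(m)$. Impose the linear condition on these registers that $P(m)=0$. Take one more register $\lambda_0$, compute its products with $m_1,m_2,m_3$ in the same way, and impose
$$\lambda_0m_3=1,\qquad\lambda_0m_1\le y_0\le\lambda_0m_2.$$
If the resulting system is passed, then $y_0\in\bigcup\mathcal I$.

Conversely, let $y_0\in\bigcup\mathcal I$, and choose a root $m$ that witnesses this. It determines the intended values of all registers. By Kronecker's theorem, there are arbitrarily large $n$ at which $|u_i-m_i-\frac12|<\frac14$ for all $i$, and $B$ lies in a fixed bounded interval above all register values and all $m_i+2$. For large such $n$, the first test in (16) also holds for all $t\le n$: it is trivial for $t+1\ge B$, and otherwise follows from $4^n\ge B\,4^B$. So $y_0$ extends to a vector that passes at such a time $n$.

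*From tests to an MDP.* Apply Section 4 to this system. Keep the thresholds of $T_2$ and $H_1$ at the stationary value of the resulting chain. Write $Z=(y_0,Z')$, where $Z'$ ranges over a box $\mathcal B'$, and write
$$v(Z)=v^{(0)}+y_0v^{(1)}+v'(Z')$$
with $v'$ linear. Add three states that have no incoming transitions:

- $r_0$, which leads to $\bar\mu+2\delta v^{(0)}$;
- $r_1$, which leads to $\bar\mu+2\delta(v^{(0)}+v^{(1)})$;
- $r$, which has one action for each vertex $Z'$ of $\mathcal B'$, leading to $\bar\mu+2\delta v'(Z')$.

For a small rational $\delta>0$, these are distributions on the states of the chain. Let $\mathit{Init}$ be the segment
$$\mu(r)=\tfrac12,\qquad\mu(r_1)=\tfrac{y_0}2,\qquad\mu(r_0)=\tfrac{1-y_0}2\qquad(0\le y_0\le1).$$
It lies in $H_1\setminus T_2$. From the point with parameter $y_0$, the distributions attainable in one step are exactly $\bar\mu+\delta v(y_0,Z')$ with $Z'\in\mathcal B'$. There are no later choices, and a distributional policy may choose $Z'$ as any function of $y_0$.

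By (6) and Lemma 1, some policy achieves $(T_2,H_1)$-reach-avoidance from all of $\mathit{Init}$ if and only if $\mathcal I$ covers $[0,1]$. This holds if and only if the tree has no infinite branch. ∎
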